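# Toby: Approximation Thresholds for Probing Schedules with Memory

Claude

*Autonomous unpublished manuscript*

*"They can go everywhere, see everything, overhear every one."*
[Sherlock Holmes in *The Sign of the Four*]

**Abstract.** An observer probes $c$ nodes of a network per step, looking for items that appear at random sets of nodes and lose value by a factor $\theta$ per step. Mahmoody, Riondato and Upfal showed that the best memoryless schedule solves a convex program, and asked about schedules with memory and about other novelty functions. We study how well the optimum over *all* schedules can be approximated when the generating process is given explicitly.

For every fixed rational $\theta\in(0,1)$, with $c$ part of the input, the answer is governed by two explicit constants $\rho$ and $C$. The best memoryless schedule is a $\rho$-approximation, and any smaller ratio is NP-hard. If every item reaches at most $k$ nodes, our algorithm TOBY achieves the ratio $\rho-(C-o(1))/k$ as $k\to\infty$, in polynomial time for each fixed $k$. Under the Unique Games Conjecture, the constant $C$ is best possible.

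We also show that a simple schedule is within $2k/(k+1)$ of the optimum for every $k\ge2$, every $c$ and every non-increasing novelty function. Without decay this improves the known factor 2, and beating $2(k-1)/(k+1)$ is Unique-Games-hard.

## 1 Introduction

A news item, a rumor or a contaminant usually reaches several nodes of a network, and an observer needs to find only one copy. Mahmoody, Riondato and Upfal [1] modeled this task and optimized over *memoryless* schedules, which draw each probe afresh from one distribution. Such schedules are wasteful, because they may return to a node at once and then neglect it for a long time.

When each item sits at one node, the remedy is to space the visits to each node evenly. When items have several copies, the visits to *every set* of nodes that shares an item should be evenly spaced, and these demands conflict. We ask how much of the waste an efficient algorithm can remove. The answer depends on the *spread* $k$, the largest number of nodes that an item reaches.

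**Contributions.**

- For unbounded spread and every fixed novelty function, with $c$ part of the input, no polynomial-time algorithm has a better worst-case ratio than the best memoryless schedule, unless P = NP (Lemma 2 and Theorem 3).
- Any memoryless schedule can be replaced by an *interleaved* one that is at least as good for every item. With suitable rates, its cost is within $2k/(k+1)$ of the optimum for every $k\ge2$ (Theorem 1).
- Our main result concerns exponential decay with a fixed rational $\theta$ and $c$ part of the input. Under the Unique Games Conjecture (UGC), the best polynomial-time ratio for spread $k$ is
$$\rho-\frac{C+o(1)}{k}\qquad(k\to\infty)$$
(Theorem 2 and Corollary 1). For $\theta=3/4$, the value used in the main experiments of [1], $\rho\approx1.381$ and $C\approx0.990$.

The algorithm TOBY, named after the dog that Holmes borrows in *The Sign of the Four*, rests on two ideas. First, the decay rate singles out one critical period, and only items that should be probed with that period are hard. Second, it helps to make the probing rates *uneven* within each set while keeping their sum nearly fixed. TOBY does this with correlated log-normal noise obtained from a semidefinite program.

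**Paper Organization.** Section 2 defines the problem and Section 3 reviews earlier work. Section 4 contains the algorithms and Section 5 the hardness results. Section 6 lists what remains open.

## 2 Problem Definition

Let $V$ be a set of $n$ nodes. A *generating process* is an explicit list $\mathcal F$ of nonempty subsets of $V$, with rational probabilities $\pi(S)>0$. At each step $t$, each $S\in\mathcal F$ independently receives an item $(t,S)$ with probability $\pi(S)$. The process has *spread* $k$ if $|S|\le k$ for all $S\in\mathcal F$.

**Schedules.** A schedule probes at most $c\le n$ nodes per step and sees the items that have reached them. It may be randomized and may depend on everything seen so far. A step *hits* $S$ if it probes a node of $S$. The memoryless schedule $\mathsf{Mem}(p)$ makes $c$ independent draws from a distribution $p$ at each step, as in the cost formula of [1]. We write $p(S)=\sum_{v\in S}p_v$.

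**Novelty and cost.** A *novelty function* is a non-increasing $f:\{0,1,\dots\}\to[0,1]$ with $f(0)=1$. The main cases are $f(j)=\theta^j$ and $f\equiv1$ (no decay). An item $(t',S)$ adds $f(t-t')$ to the load at time $t\ge t'$ if no step in $[t',t)$ hits $S$. The *cost* of a schedule is the upper limit of its time-averaged expected load, and $\mathrm{OPT}$ is the infimum of the cost over all schedules.

A schedule is *stationary* if it ignores its observations and its law is invariant under time shifts. If $u_S(j)$ is the probability that $j$ consecutive steps miss $S$, its cost is
$$\sum_S\pi(S)\,\mathrm{cost}_S,\qquad \mathrm{cost}_S=\sum_{j\ge0}f(j)\,u_S(j).$$

**Problem definition.** An *$\alpha$-approximation* computes a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$. Our algorithms also return a schedule of expected cost at most $\alpha\,\mathrm{OPT}$.

With $a_+=\max(a,0)$, define
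$$\Lambda(y)=\sum_{j\ge0}f(j)(1-jy)_+,\qquad G(y)=\sum_{j\ge0}f(j)e^{-jy},\qquad \rho=\sup_{L\in\{1,2,\dots\}}\frac{G(1/L)}{\Lambda(1/L)}.$$
These two functions are the costs of a set that is probed at rate $y$, evenly and at Poisson times respectively.

## 3 Related Work

The model is due to [1]. Without decay and with $c=1$, it is the test scheduling problem of Cohen et al. [2]. They proved that exact optimization is NP-hard and that memoryless schedules are within a factor 2 of the optimum. We know of no better ratio for overlapping sets.

More is known for spread 1. Mahmoody, Kornaropoulos and Upfal [3] give constant factors, and approximation schemes exist for data broadcast [4] and recharging bandits [5]. Kleinberg and Mishra [6] prove that the latter problem is NP-hard. The interleaved schedule, and the comparison of its gaps with Poisson variables, are due to Kleinberg and Immorlica [5], who analyze single nodes. Theorem 1 analyzes that schedule on sets.

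Min-sum set cover is the one-time version of the problem without decay. For its regular $k$-uniform instances, Feige, Lovász and Tetali [7] obtain the ratio $2k/(k+1)$, and improve it for $k=2$ by semidefinite programming. Our hardness result for unbounded spread follows directly from their gap theorem.

Our reduction for bounded spread uses the pairwise independence method of Austrin and Mossel [8]; see also Austrin and Håstad [9]. TOBY uses conditioning in the Lasserre hierarchy as in [10, 11], and its analysis uses Gaussian interpolation in the manner of Kahane [12]. The new ingredients are the relaxation at the critical period and the perturbation of the rates, which together match the hardness bound.

## 4 The TOBY Algorithm

### 4.1 A Lower Bound on the Cost

**Lemma 1.** *For every schedule there is a stationary schedule of no larger cost. Moreover,*
$$\mathrm{OPT}\ \ge\ \mathrm{LB}:=\min_p\sum_S\pi(S)\,\Lambda(c\,p(S)).$$

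*Proof.* Until $S$ is hit at a time $\ge t'$, the observations do not depend on whether $(t',S)$ exists. So the expected load at time $t$ is $\sum_S\pi(S)\sum_{j<t}f(j)\Pr(\text{the steps in }[t-j,t)\text{ miss }S)$.

Shift the probe sequence by a uniform element of $\{1,\dots,m\}$. By compactness, the resulting laws converge along a subsequence, as $m\to\infty$, to a stationary law. By Fatou's lemma its cost is no larger.

Add probes so that each step has exactly $c$ distinct nodes, and let $cp_v$ be the probability that a step probes $v$. The union bound gives $u_S(j)\ge(1-jc\,p(S))_+$. ∎

Computing LB is a convex problem. For $f(j)=\theta^j$ with $0<\theta\le1$, the function $\Lambda$ has a closed form, and the problem can be solved within $1+\varepsilon$ in polynomial time.

We will use the following observation twice. If $d_j\ge0$ for $j\le j_0$ and $d_j\le0$ for $j>j_0$, then
$$\sum_jf(j)\,d_j\ \ge\ f(j_0)\sum_jd_j.\tag{1}$$

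**Lemma 2.** *We have $\rho\le2$, and $G(y)\le\rho\Lambda(y)$ for all $y\ge0$. Hence the best memoryless schedule costs at most $\rho\,\mathrm{OPT}$.*

*Proof.* The sequence $2(1-j/L)_+-e^{-j/L}$ changes sign once, and its sum is $L+1-1/(1-e^{-1/L})\ge0$. So (1) gives $\rho\le2$.

The function $\rho\Lambda-G$ is nonnegative at the points $1/L$, concave between consecutive ones, and nondecreasing on $[1,\infty)$. Also $G(0)=\Lambda(0)$. Finally, $\mathrm{cost}_S(\mathsf{Mem}(p))\le G(c\,p(S))$. ∎

### 4.2 Interleaved Schedules

Given a distribution $p$, let each node $v$ with $p_v>0$ *tick* at the real times $(U_v+i)/p_v$, $i\in\mathbb Z$. Draw $v_0$ from $p$, set $U_{v_0}=0$, and let the other $U_v$ be independent and uniform in $[0,1)$. The schedule $\mathsf{Int}(p)$ lists the ticks from time 0 in order, and probes the nodes of the next $c$ ticks at each step. A priority queue implements it with $O(\log n)$ operations per probe.

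**Theorem 1.** *Let $f$ be any novelty function, $c\ge1$, $k\ge2$ and $|S|\le k$. For every distribution $p$,*
$$\mathrm{cost}_S(\mathsf{Int}(p))\le\mathrm{cost}_S(\mathsf{Mem}(p))\quad\text{and}\quad\mathrm{cost}_S(\mathsf{Int}(p))\le\frac{2k}{k+1}\,\Lambda(c\,p(S)).$$
*In particular, for spread $k$ and $p$ attaining* LB, *the schedule $\mathsf{Int}(p)$ costs at most $\frac{2k}{k+1}\mathrm{OPT}$.*

We first describe the gaps between the ticks of $S$. Put $P=p(S)$ and $\alpha=2k/(k+1)\in[4/3,2)$. The case $P=0$ is trivial, so assume $P>0$.

The ticks form the Palm version of a stationary point process, so the sequence of their nodes is stationary [13, Ch. 1]. Condition on $v_0\in S$. Let $\ell$ be the time of the next tick of $S$, and $g$ the number of ticks in $(0,\ell]$. Let $\mu(m)$ be the unconditional probability that $m$ consecutive ticks miss $S$, so that $u_S(j)=\mu(cj)$. The Palm inversion formula, in discrete and in continuous time, gives
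$$\mu(m)=P\,\mathbb E(g-m)_+,\qquad\prod_{v\in S}(1-p_vt)_+=P\,\mathbb E(\ell-t)_+.\tag{2}$$
In particular $\mathbb Eg=\mathbb E\ell=1/P$.

**Lemma 3.** *The following bounds hold.*

1. $M:=P^2\,\mathbb Eg^2\le\min\{2,\ \alpha+P(1-2P)/3\}$.
2. $\mu(m)\le(1-P)^m$.
3. $\mu(cj)\le\prod_{v\in S}(1-jcp_v)_++2c^{-1/3}$.

*Proof.* Given $\ell$, the variable $g-1$ is a sum of independent counts, one for each $v\notin S$. The count of $v$ has mean $p_v\ell$ and takes one of the two nearest integer values. So $g-1$ has conditional mean $(1-P)\ell$ and conditional variance at most $(1-P)\ell$.

(1) The product in (2) is at most $(1-Pt/k)_+^k$. Integrating over $t$ gives $P^2\,\mathbb E\ell^2\le\alpha$. Therefore $M\le P^2+3P(1-P)+\alpha(1-P)^2$. The two bounds follow from $\alpha\le2$ and $\alpha\ge4/3$.

(2) Each count is dominated in convex order by a Poisson variable of the same mean. The product in (2) is at most $e^{-Pt}$, so $\ell$ is dominated in convex order by an exponential variable of rate $P$. The expectation of a convex function of a Poisson variable is convex in its mean, so both replacements can only increase $\mathbb E(g-m)_+$. They make $g$ geometric with parameter $P$, for which (2) equals $(1-P)^m$.

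(3) The variance bound gives $\mathbb E(g-\ell)_+\le1+P^{-1/2}$. By (2), the error is then at most $P+\sqrt P$, which suffices if $P\le c^{-2/3}$. Otherwise, for $j\ge1$, we have $\mu(cj)\le P\,\mathbb Eg^2/(4c)\le c^{-1/3}$. ∎

*Proof of Theorem 1.* The first inequality is Lemma 3(2). For the second, put $y=cP$ and $d_j=\alpha(1-jy)_+-\mu(cj)$. For $jy\le1$, equation (2) gives
$$d_j=(\alpha-1)(1-jy)-P\,\mathbb E(cj-g)_+,$$
which is non-increasing in $j$. For $jy\ge1$ we have $d_j\le0$. By (1), it suffices to treat $f\equiv1$.

For real $s\ge0$ and $r=s\bmod c$,
$$\sum_{j\ge0}(s-cj)_+=\frac{s^2+cs+r(c-r)}{2c}.$$
Taking $s=g$ and $s=1/P$ gives
$$\mathrm{cost}_S\le\frac{M+y+y^2/4}{2y},\qquad\Lambda(y)\ge\max\Big\{1,\frac{1+y}{2y}\Big\}.$$
Note that $P\le y$ and $P(1-2P)/3\le1/24$. There are three cases.

- If $y\le1$, it suffices that $P(1-2P)/3\le y/3-y^2/4$. For $y\le1/4$ the left side is at most $y(1-2y)/3$. For $1/4\le y\le1$ the right side exceeds $1/24$.
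- If $1\le y\le3$, it suffices that $\alpha+1/24+y+y^2/4\le2\alpha y$. This holds at $y=1$ and $y=3$, and in between by convexity.
- If $y\ge3$, then $\sum_{j\ge1}(g-cj)_+\le g^2/(2c)$ gives $\mathrm{cost}_S\le1+M/(2y)\le4/3$. ∎

No analysis against LB can give a better factor. Take $f\equiv1$, $c=1$ and $\pi$ uniform on all $k$-subsets, with $k$ dividing $n$. Then $\mathrm{LB}\le(n/k+1)/2$, while $\mathrm{OPT}\ge\sum_{j\le n}\binom{n-j}k/\binom nk=(n+1)/(k+1)$.

### 4.3 The Critical Period

For the rest of Section 4, let $f(j)=\theta^j$ with a fixed rational $\theta\in(0,1)$. Then $G(y)=1/(1-\theta e^{-y})$.

**Lemma 4.** *The supremum defining $\rho$ is attained at a unique integer $L$, and $\rho>1$. With $y_0=1/L$:*

1. *There is $\eta_0>0$ such that $\rho\Lambda(y)-G(y)\ge\eta_0|y-y_0|$ on $[0,1]$.*
2. *The number $\lambda=G''(y_0)/(y_0|G'''(y_0)|)$ lies in $(0,1]$.*
3. *The function $Z\mapsto Z\,G''((1-\lambda)y_0+Z)$ on $[0,\infty)$ is maximized at $Z=\lambda y_0$.*

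*Proof.* The ratios $G(1/L)/\Lambda(1/L)$ exceed 1 and tend to 1, so a maximum exists. A tie between $L\ne L'$ would give a nontrivial rational polynomial equation for $e^{-1/(LL')}$, contradicting the transcendence of $e$.

(1) The function $\rho\Lambda-G$ is continuous, and it is positive at 0 and at every point $1/j\ne y_0$. It is concave between consecutive points $1/j$. So it vanishes only at $y_0$ and grows at least linearly there.

(3) Summing the series gives
$$R(y):=\frac{G''(y)}{|G'''(y)|}=\frac{\sinh v}{2+\cosh v},\qquad v=y+\ln(1/\theta).$$
Its derivative is $(2\cosh v+1)/(2+\cosh v)^2\le1/3$. Given (2), the derivative of the function in (3) has the sign of $R((1-\lambda)y_0+Z)-Z$. This expression is decreasing and vanishes at $Z=\lambda y_0$.

(2) We need $R(y_0)\le y_0$. For $L=1$ this holds because $R<1$. For $L\ge2$ we use $R\le v/3$, so it suffices to show $\ln(1/\theta)\le2/L$. Put $s=1/\theta-1$ and
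$$m=\frac{\sum_{j<L}j\theta^j}{\sum_{j<L}\theta^j}=\frac1s-\frac L{(1+s)^L-1}.$$
The right derivative of $G/\Lambda$ at $y_0$ is nonpositive, which says that
$$e^{y_0}/\theta-1+y_0\le1/m.$$
For $L=2$ this gives $\theta\ge\frac23(\sqrt e-1)>1/e$. For $L\ge3$, using $e^{y_0}\ge1+y_0$, it gives
$$(2+s)\big((1+s)^L-1\big)\le Ls\,(Ls+2+s).$$
Keeping the terms up to $s^3$ on the left yields $s\le6/((L-1)(2L-1))\le2/L$, and $\ln(1/\theta)\le s$. ∎

We can now define the constant of the main result:
$$A=y_0|G'(y_0)|,\qquad B=\tfrac12y_0^2\,G''(y_0),\qquad C=\frac{A+B}{\Lambda(y_0)}.$$
Interleaving will account for $B$, and the perturbation of the rates for $A$.

**Theorem 2.** *Fix a rational $\theta\in(0,1)$ and $\varepsilon>0$. There is $k_0$ such that, for each fixed $k\ge k_0$, TOBY is a polynomial-time $\big(\rho-(1-\varepsilon)C/k\big)$-approximation for processes of spread $k$ and arbitrary $c$.*

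### 4.4 The Relaxation and Its Rounding

Let $X_v\in\{0,1\}^L$ record when $v$ is probed in a window of $L$ steps. We use a constant level $r$ of the Lasserre hierarchy for these variables, with the constraint $\sum_v|X_v|=cL$. We need only these standard properties [10, 11]:

- A solution gives consistent distributions on all sets of at most $r$ variables.
- The constraint holds in expectation.
- Covariance matrices of functions of single variables are positive semidefinite.
- Conditioning on an event about one variable gives a solution of level $r-1$.

For a solution, put
$$I_v=\mathbf 1[X_v\ne0],\qquad a_v=\mathbb EI_v,\qquad x_v=\mathbb E|X_v|/L,$$
so that $y_0a_v\le x_v\le a_v$. For a set $S$, let $N=\sum_{v\in S}|X_v|$, and let $N'$ be the number of steps of the window that hit $S$. Define
$$y=\mathbb EN/L,\qquad y'=\mathbb EN'/L,\qquad d=\mathbb E|N'-1|,\qquad w=\mathbb E(N-N').$$
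Here $d$ measures the distance from one hit per window, and $w$ counts probes wasted by coinciding. We have $y=y'+y_0w$, $|y'-y_0|\le d$ and $|y-y_0|\le d+w$.

The relaxation minimizes the convex function $\sum_S\pi(S)\,\mathrm{val}_S$, where
$$\mathrm{val}_S=\sum_{j\ne L}\theta^j(1-jy')_++\theta^L\Pr(N'=0).$$
A window of a stationary schedule is feasible and has $\mathrm{val}_S\le\mathrm{cost}_S$. So the minimum is at most OPT. We suppress the errors from truncating the series and from finite precision, which can be made arbitrarily small.

Let $m_S=\min\{\mathbb E(1-N')_+,\mathbb E(N'-1)_+\}$. Then $\mathrm{val}_S=\Lambda(y')+\theta^Lm_S$ and $d=2m_S+L|y'-y_0|$. By Lemma 4(1), there is $\eta=\eta(\theta)>0$ with
$$\rho\,\mathrm{val}_S\ \ge\ G(y')+\eta\,d.\tag{3}$$

**The algorithm.** The constants $\delta,T,\tau,\xi,c_0,m_0$ are chosen in the analysis, and $r=k+\lceil\xi^{-5}\rceil+2$.

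> **Algorithm 1: TOBY**
>
> 1. If $c\le c_0$, return the best schedule of period $m_0$, found by enumeration.
> 2. Solve the relaxation. With probability $1-\delta$, return $\mathsf{Int}(x/c)$.
> 3. Otherwise, while some $u$ has $\sum_v\mathrm{Cov}(I_u,I_v)^2>\xi^4cL$, sample $I_u$ and condition on it. Stop after at most $\lceil\xi^{-5}\rceil$ rounds. Use the conditioned solution from now on.
> 4. Call $v$ *light* if $0<a_v\le\tau/k$. Draw centered Gaussians $\gamma_v$ for the light nodes, with covariances $\kappa_{uv}=\mathrm{Cov}(I_u,I_v)/\sqrt{a_ua_v}$.
> 5. Set $h_v=\exp(\sqrt T\gamma_v-T\kappa_{vv}/2)$ and $x'_v=x_v+\lambda y_0a_v(h_v-1)$ for light $v$. Set $x'_v=x_v$ for the other nodes.
> 6. Return $\mathsf{Int}(x'/\sum_vx'_v)$.

The rates $x'_v$ are nonnegative because $\lambda\le1$. By Lemma 3(3), the cost of $S$ under rates $x$ that sum to $c$ is at most $2c^{-1/3}/(1-\theta)$ more than
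$$F(x)=\sum_j\theta^j\prod_{v\in S}(1-jx_v)_+.$$

### 4.5 Analysis

The next lemma is the core of the proof. The perturbation gains an amount proportional to $1/k$ and loses an amount proportional to the waste $w$, with *the same constant*. Perturbing exactly a $\lambda$ fraction of the rate is what keeps the loss this small.

**Lemma 5.** *For $\varepsilon\in(0,1/10)$ there is $K=K(\theta,\varepsilon)\ge|G'(0)|$ with the following property. For every $T>0$ there are $\tau$ and $k_0$ such that, if $k\ge k_0$ and $|S|\le k$, then steps 4 and 5, applied to any solution, give*
$$\mathbb E\,F(x')\le G(y_0)+K(d+w)+T\lambda^2B\Big[(1+\varepsilon)w-\frac{1-\varepsilon}k\Big].\tag{4}$$

*Proof.* The function $\ln G''$ is Lipschitz on $[0,\infty)$. So by Lemma 4(3) there is $\zeta\in(0,\varepsilon/12]$ such that $|y-y_0|\le\zeta$ implies
$$G''(y)\ge(1-\tfrac\varepsilon4)G''(y_0),\qquad\max_{Z\ge0}Z\,G''((1-\lambda)y+Z)\le(1+\tfrac\varepsilon2)\lambda y_0G''(y_0).\tag{5}$$
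Let $K=1+|G'(0)|+G(0)/\zeta$ and $\tau=180\,TBL^2/\theta$.

If $d+w>\zeta$, then (4) follows for large $k$ from $F\le G(0)$. So assume $d+w\le\zeta$. In this proof, $O(\cdot)$ hides constants that depend on $\theta,\varepsilon,T,\tau$, but not on $k$ or on the solution.

*A smooth upper bound.* For $s\in[0,\infty)^S$, write $Y=\sum_vs_v$ and
$$\Phi(s)=\sum_j\theta^j\exp\big(-jY-j^2\|s\|_2^2/2\big).$$
Since $(1-a)_+\le e^{-a-a^2/2}$ for $a\ge0$, we have $F\le\Phi$. The second derivatives of $\Phi$ are bounded. Differentiating term by term gives, for $u\ne v$,
$$\partial_{uu}\Phi=O(s_u),\qquad G''(Y)-O(\|s\|_2^2)\le\partial_{uv}\Phi\le G''(Y)+O(s_u+s_v).\tag{6}$$
Put $Q=\sum_{v\in S}x_v^2$, so that $Q\le y\le2$. The term $j=1$ alone shows that
$$\Phi(x)\le G(y)-\theta Q/30.\tag{7}$$

*Interpolation.* Let $x(t)$ and $h_v$ be given by step 5 with $t\in[0,T]$ in place of $T$. Each $h_v$ has mean 1, and each of its fixed moments is $O(1)$. By Gaussian integration by parts, or Itô's formula,
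$$\frac{d}{dt}\mathbb E\,\Phi(x(t))=\frac{\lambda^2y_0^2}2\sum_{u,v}\sqrt{a_ua_v}\ \mathrm{Cov}(I_u,I_v)\ \mathbb E\big[h_uh_v\,\partial_{uv}\Phi(x(t))\big].\tag{8}$$
Here and below, $u$ and $v$ range over the light nodes of $S$. By (6), the diagonal terms sum to $O(k^{-2})$. We split the other terms using $\mathrm{Cov}(I_u,I_v)=\Pr(I_u=I_v=1)-a_ua_v$.

Let $J$ be the set of light nodes of $S$ with $I_v=1$, drawn from the distribution that the solution gives on $S$, independently of the Gaussians. Then
$$\mathbb E(|J|-1)_+\le\mathbb E(N-1)_+\le d+w.\tag{9}$$

*The positive terms.* Their sum is the expectation of
$$\frac{\lambda^2y_0^2}2\sum_{u\ne v\in J}\sqrt{a_ua_v}\,h_uh_v\,\partial_{uv}\Phi.$$
Since $a_v\le\tau/k$, the outcomes with $|J|\le\sqrt k$ contribute $O(k^{-1/2})(d+w)$, by (9). For the other outcomes, the error term in (6) contributes $O(k^{-1})(d+w)$.

For the main term, put $Z=\lambda y_0\sum_va_vh_v$. The total rate of $S$ satisfies $Y\ge(1-\lambda)y+Z$, and $G''$ is decreasing. So Cauchy–Schwarz and (5) give
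$$\Big(\sum_{u\in J}\sqrt{a_u}\,h_u\Big)^2G''(Y)\le\Big(\sum_{u\in J}h_u\Big)\frac{Z\,G''(Y)}{\lambda y_0}\le(1+\tfrac\varepsilon2)\,G''(y_0)\sum_{u\in J}h_u.$$
When $|J|>\sqrt k$, we have $N-N'\ge|J|-L\ge(1-L/\sqrt k)|J|$. Hence, for large $k$, the positive terms sum to at most
$$(1+\varepsilon)\lambda^2B\,w+O(k^{-1/2})(d+w).\tag{10}$$

*The negative terms.* We have $\mathbb EY=y$. Since $\kappa_{uv}\le1$, we also have $e^{t\kappa_{uv}}-1\le e^T(\kappa_{uv})_+$. Therefore
$$\mathrm{Var}\,Y\le e^T\sum_{u,v}\sqrt{a_ua_v}\,\Pr(I_u=I_v=1)=O(1/k)\,\mathbb E|J|^2=O(1/k+d+w).$$
Moreover $\mathbb E\,h_uh_v=e^{t\kappa_{uv}}\ge1-T\tau/k$. By (5), (6) and the Lipschitz continuity of $G''$,
$$\mathbb E[h_uh_v\,\partial_{uv}\Phi]\ge(1-\tfrac\varepsilon4)G''(y_0)-O\big(1/k+Q+\sqrt{\mathrm{Var}\,Y}\big).$$

Let $a=\sum_va_v$. The total coefficient $\sum_{u\ne v}(a_ua_v)^{3/2}$ is $O(1/k)$, and by Jensen's inequality it is at least $a^3/k-O(k^{-2})$.

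The nodes of $S$ that are not light have total probability $H\le kL^2Q/\tau$. Since $a+H\ge\Pr(N\ge1)\ge1-d$, we get
$$a^3\ge3a-2\ge1-\varepsilon/4-3kL^2Q/\tau.$$
Finally, $\sqrt{d+w}\le k^{-1/2}+k^{1/2}(d+w)$. So the negative terms sum to at most
$$-(1-\tfrac\varepsilon2)\frac{\lambda^2B}k+\frac{3BL^2Q}\tau+O(k^{-1/2})\Big(\frac1k+Q+d+w\Big).\tag{11}$$

*Conclusion.* Integrate (8) over $[0,T]$ using (10) and (11), and add (7). By the choice of $\tau$, the coefficient of $Q$ is at most $-\theta/60+O(k^{-1/2})$, which is negative for large $k$. Since $G(y)\le G(y_0)+|G'(0)|(d+w)$, inequality (4) follows. ∎

Next we check that the perturbed rates nearly respect the budget.

**Lemma 6.** *Let $b=\sum_vx'_v/c$. Then $\mathbb E(b-1)_+\le\xi+\sqrt{2e^T\xi}$, and $F(x'/b)\le F(x')+(b-1)_+/(1-\theta)$.*

*Proof.* Conditioning on $I_u$ raises the expectation of $\sum_va_v^2$ by $\sum_v\mathrm{Cov}(I_u,I_v)^2/\mathrm{Var}\,I_u$. In step 3 this exceeds $\xi^4cL$, while $\sum_va_v^2\le\sum_va_v\le cL$ always. So the expected number of rounds is at most $\xi^{-4}$, and the limit on rounds is reached with probability at most $\xi$. Since $b\ge0$ has conditional mean 1, that event contributes at most $\xi$.

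Otherwise, the conditional variance of $b$ is at most
$$\frac{e^T}{(cL)^2}\sum_{u,v}\sqrt{a_ua_v}\ \mathrm{Cov}(I_u,I_v)_+.$$
The constraint, conditioned on $I_u=1$, gives $\sum_v\Pr(I_u=I_v=1)\le a_ucL$. So the terms with $a_u<\xi^2$ sum to at most $\xi(cL)^2$.

For the remaining $u$, we have $\sum_u\sqrt{a_u}\le cL/\xi$. Cauchy–Schwarz and the stopping rule give $\sum_v\sqrt{a_v}\,|\mathrm{Cov}(I_u,I_v)|\le\xi^2cL$. The variance is therefore at most $2e^T\xi$.

For the last claim, $F$ is non-increasing, so assume $b>1$. The derivative of $\prod_v(1-s_v/b)_+$ with respect to $\ln b$ is almost everywhere either zero or the probability of exactly one success in independent trials. It is thus at most 1. ∎

*Proof of Theorem 2.* Assume $\varepsilon<1/10$. We prove the bound with $6\varepsilon$ in place of $\varepsilon$. Set
$$\delta=\frac{(1-3\varepsilon)A}{T\lambda^2B},$$
where $T$ is large in terms of $\theta$ and $\varepsilon$. Then take $\tau$ from Lemma 5, and let $k$ be large.

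Fix $S$, and let $x,y,y',d,w$ refer to the solution before conditioning. The right side of (4) is affine in the distribution on $S$, and step 3 preserves that distribution on average. So (4) also holds with the expectation taken over steps 3 to 5. Put
$$\mathrm{alg}_S=(1-\delta)F(x)+\delta\,\mathbb E\,F(x').$$
We claim that
$$\mathrm{alg}_S\le\big(\rho-(1-5\varepsilon)C/k\big)\,\mathrm{val}_S.\tag{12}$$

We have $F\le\Phi$ and $\sum_{v\in S}x_v^2\ge y^2/k$. For bounded $y$ this gives $F(x)\le G(y)-y^2G''(y)/(2k)+O(k^{-2})$. By continuity, there is $\zeta'=\zeta'(\theta,\varepsilon)>0$ such that, for large $k$, the condition $d+w\le\zeta'$ implies
$$F(x)\le G(y)-(1-\varepsilon)\frac Bk,\qquad G(y)\le G(y')-(1-\varepsilon)Aw,\qquad\mathrm{val}_S\le(1+\varepsilon)\Lambda(y_0).$$

*Case $d+w\le\zeta'$.* Choose $T$ so large that $\delta\le\varepsilon$ and $2\delta K\le\min\{\eta,\varepsilon A\}$. This is possible because $K$ does not depend on $T$. By (4) and $G(y_0)\le G(y)+K(d+w)$,
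$$\begin{aligned}\mathrm{alg}_S&\le G(y)+2\delta K(d+w)+(1-2\varepsilon)Aw-(1-4\varepsilon)\frac{A+B}k\\&\le G(y')+\eta d-(1-4\varepsilon)\frac{A+B}k.\end{aligned}$$
Now (3) and the upper bound on $\mathrm{val}_S$ give (12).

*Case $d+w>\zeta'$.* Since $y'\le1$, inequality (3) gives
$$\rho\,\mathrm{val}_S-G(y)\ge\eta d+G(y')-G(y'+y_0w)\ge\eta'$$
for some $\eta'=\eta'(\theta,\varepsilon)>0$. Choose $T$ so large that also $\delta G(0)\le\eta'/2$. Then
$$\mathrm{alg}_S\le G(y)+\delta G(0)\le\rho\,\mathrm{val}_S-\eta'/2.$$
Since $\mathrm{val}_S\le G(0)$, this gives (12) for large $k$.

By Lemmas 3(3) and 6, we can choose $\xi$ and $c_0$ so that, for $c>c_0$, the expected cost of $S$ is at most $\mathrm{alg}_S+\varepsilon C/k$. Since $\mathrm{val}_S\ge1$, summing (12) proves the theorem for $c>c_0$. The value of the relaxation is the estimate of OPT.

For $c\le c_0$, take $m_0$ steps of any stationary schedule and repeat them periodically. This raises each $u_S(j)$ by at most $j/m_0$ in expectation. So step 1 achieves the ratio $1+O(1/m_0)$, which suffices because $\rho>1$. All parameters depend only on $\theta$, $\varepsilon$ and $k$, so the running time is polynomial. ∎

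## 5 Hardness Results

Put $\psi_\infty(s)=e^{-s}$, and $\psi_k(s)=\big(1-\frac s{k-1}\big)_+^k$ for $k\ge3$.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate* OPT *within each of the following factors.*

1. *$\rho-\varepsilon$, for any fixed novelty function, with $c$ part of the input and unbounded spread.*
2. *Under the UGC, $\sup_L\big[\sum_j\theta^j\psi_k(j/L)\big]/\Lambda(1/L)-\varepsilon$, for $f(j)=\theta^j$ with fixed $\theta<1$, fixed spread $k\ge3$, and $c$ part of the input.*
3. *For $f\equiv1$ and $c=1$: the factor $2-\varepsilon$ for unbounded spread, and under the UGC the factor $2(k-1)/(k+1)-\varepsilon$ for fixed spread $k\ge4$.*

The proof uses a gap problem. Its input is a process with $\sum_S\pi(S)=1$ and an integer $t\ge t_0$. The two cases are:

- **Yes:** some $t$ nodes meet sets of total weight at least $1-\beta$.
- **No:** for all $i\le s_0t$, any $i$ nodes miss sets of total weight at least $\psi(i/t)-\beta$.

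**Lemma 7.** *Fix $\beta>0$, $s_0$ and $t_0$. The gap problem with $\psi=\psi_\infty$ is NP-hard, even if all sets are met in the Yes case. Under the UGC, it is NP-hard with $\psi=\psi_k$, spread $k\ge3$ and $n=(k-1)t$.*

*Proof.* Feige, Lovász and Tetali [7] show that, for all $s_0,\beta>0$, it is NP-hard to distinguish two kinds of set systems. In the first, $t$ sets cover all points. In the second, any $i\le s_0t$ sets cover at most a fraction $1-(1-1/t)^i+\beta$ of the points. Instances with bounded $t$ can be decided by enumeration, so $t$ may be assumed large. Exchanging points and sets gives the first claim.

For the second claim, take a unique game on a biregular graph with sides $U$ and $W$, labels $[D]$ and permutations $\sigma_{uz}$. The UGC [14] says that for every $\beta'>0$ there is $D$ for which it is NP-hard to distinguish value at least $1-\beta'$ from value at most $\beta'$.

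Let $\Omega=[k-1]$. Define a distribution on $\Omega^k$ as follows. With probability $(k-1)^{-2}$, all coordinates equal 1. Otherwise one uniformly chosen coordinate equals 1, and the others are independent and uniform in $\Omega\setminus\{1\}$.

A given coordinate equals 1 with probability $1/(k-1)$, and two given coordinates do with probability $(k-1)^{-2}$. So the coordinates are uniform and pairwise independent. Let $\nu$ be the mixture that gives this distribution weight $1-\beta/2$ and the uniform distribution weight $\beta/2$.

The nodes are $W\times\Omega^D$, and $t=n/(k-1)$. The distribution $\pi$ is obtained by choosing a uniform $u\in U$, independent neighbors $z_1,\dots,z_k$ of $u$, and $(\omega_1,\dots,\omega_k)$ from $\nu^{\otimes D}$, and taking
$$S=\{(z_i,\ \omega_i\circ\sigma_{uz_i}):i\le k\}.$$

If a labeling has value at least $1-\beta'$, take the $t$ nodes $(z,\omega)$ with $\omega(\mathrm{label}(z))=1$. They meet $S$ with probability at least $1-k\beta'-\beta/2$.

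Now suppose that the value is at most $\beta'$, and let $X$ be any set of $i$ nodes. Let $\phi_z(\omega)=\mathbf 1[(z,\omega)\notin X]$, and let $\phi_u(\omega)$ be the average of $\phi_z(\omega\circ\sigma_{uz})$ over the neighbors $z$ of $u$. The weight that $X$ misses is $\mathbb E_u\,\mathbb E\prod_{l\le k}\phi_u(\omega_l)$.

We apply Mossel's theorem [15], in the form used in [8]. If $\nu$ is pairwise independent and has full support, there are $\Delta,\iota>0$, independent of $D$, with the following property. Every $\phi:\Omega^D\to[0,1]$ whose degree-$\Delta$ influences are all at most $\iota$ satisfies
$$\Big|\mathbb E\prod_{l\le k}\phi(\omega_l)-(\mathbb E\phi)^k\Big|\le\beta/2.$$

Suppose that $\phi_u$ has a coordinate with larger influence. By convexity of influences, at least an $\iota/2$ fraction of the neighbors $z$ have influence at least $\iota/2$ at the corresponding coordinate. Each $z$ has at most $2\Delta/\iota$ such coordinates. If this happened for a $\beta/2$ fraction of the $u$, random labels among these coordinates would have value at least $\beta\iota^2/(8\Delta)$. That is impossible for small $\beta'$.

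By Jensen's inequality, the missed weight is therefore at least $(1-i/n)^k-\beta=\psi_k(i/t)-\beta$. ∎

*Proof of Theorem 3.* For parts 1 and 2, fix any integer $L\ge1$ and take $c=\lceil t/L\rceil$. In the Yes case, split the $t$ nodes into $L$ groups and probe the groups cyclically. The cost is at most $\Lambda(1/L)$, plus $\beta/(1-\theta)$ in part 2.

In the No case, any $j$ steps probe at most $jc$ nodes, so
$$\mathrm{OPT}\ge\sum_{j\le s_0}f(j)\big(\psi(jc/t)-\beta\big).$$
Choose $s_0$ large, and then $\beta$ small and $t_0$ large.

For part 3, the No case gives $\mathrm{OPT}\ge\sum_{j\le s_0t}(\psi(j/t)-\beta)$. Divided by $t$, this approaches $\int_0^\infty\psi$, which is 1 for $\psi_\infty$ and $(k-1)/(k+1)$ for $\psi_k$.

In the Yes case with unbounded spread, cycling through the $t$ nodes costs at most $(t+1)/2$. For spread $k$, also reserve every $q$-th step for cycling through all $n$ nodes. The cost is then at most $\frac t2\big(\frac q{q-1}+\beta qk\big)+1$. Choose $q$ large and then $\beta$ small. ∎

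**Corollary 1.** *Fix a rational $\theta\in(0,1)$, and let $c$ be part of the input. Assume the UGC and* P ≠ NP. *Then the infimum of the polynomial-time approximation ratios for spread $k$ is $\rho-(C+o(1))/k$ as $k\to\infty$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, $k\,(e^{-s}-\psi_k(s))$ tends to $(s+s^2/2)e^{-s}$ and is $O(s+s^2)$ uniformly in $k$. By dominated convergence,
$$\sum_j\theta^j\psi_k(jy_0)=G(y_0)-\frac{A+B+o(1)}k.$$
Apply Theorem 3(2) at the critical period. ∎

## 6 Conclusions

When items can spread arbitrarily far, memory does not improve the worst-case ratio achievable in polynomial time, unless P = NP. For spread $k$ it does. With a fixed rational decay rate, and under the UGC, the improvement is $(C+o(1))/k$. Interleaving is the practical part of this gain. TOBY locates the threshold, but its running time has a large exponent.

We have not determined the exact threshold for any individual $k\ge2$. Without decay, our bounds place it between $2-4/(k+1)$ and $2-2/(k+1)$, under the UGC. In that case there is no critical period, and closing the gap appears to need a rounding that works at all time scales at once.
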